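# Exact Dynamic Regret of Gaussian Process Bandits with Smooth Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian process (GP) bandits whose reward function drifts in a reproducing kernel Hilbert space (RKHS), with total variation at most $B_T$ in the RKHS norm. Deng et al. (2022) proved the regret bound $\tilde O(\dot\gamma_T^{7/8}B_T^{1/4}T^{3/4})$, where $\dot\gamma_T$ is a weighted information gain. Later bounds are smaller but still grow with the information gain. We show that this dependence, and every logarithmic factor, can be removed. For Hölder continuous kernels with information gain $O(T^\alpha)$, $\alpha<1/3$, the minimax expected regret is $\Theta(B_T^{1/3}T^{2/3})$ for all $1\le B_T\le T$. This gives the exact order for the Squared Exponential kernel and for every Matérn kernel whose smoothness exceeds the dimension. The threshold $1/3$ cannot be raised. The same order is attained without knowing $B_T$ when $B_T\le T/\log^3T$. For $\alpha\le1/7$ and known $B_T$, it is also attained when the environment chooses the reward functions adaptively.

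## 1 Introduction

In a non-stationary GP bandit, a learner repeatedly queries an unknown function that changes over time, and competes with the best action of each round. Restarting, sliding windows and discounting all handle the change by forgetting old data. Each forgets the whole function at a single rate, so its fine structure must be learned again and again. This is why the maximum information gain $\gamma_T$ appears in their regret bounds.

An RKHS-norm budget makes fine structure expensive to change, so a learner should be able to keep it for longer. Cai and Scarlett (2025) asked whether such a budget is ever strictly easier than a sup-norm budget. The obstacle is that the learner must sample near the current maximizers. These move, and on a small set of actions coarse and fine structure cannot be told apart.

**Contributions.** First, we prove the bound $\mathbb E R_T\le CB_T^{1/3}T^{2/3}$ when $\gamma_n=O(n^\alpha)$ with $\alpha<1/3$. It matches the lower bound up to a constant. It is smaller than the sup-norm lower bounds for the Squared Exponential (SE) and smooth Matérn kernels, which answers the question above.

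Second, we attain the same order without knowing $B_T$, again with no logarithmic loss, for $B_T\le T/\log^3T$.

Third, for $\alpha\le 1/7$, we attain it against an environment that chooses $f_t$ after seeing the past, under martingale noise. This covers the SE kernel in every dimension.

| | SE kernel | Matérn kernel, $\nu>d$ |
|---|---|---|
| Deng et al. (2022) | $\tilde O(B_T^{1/4}T^{3/4})$ | – |
| Hong et al. (2023) | $\tilde O(B_T^{1/3}T^{2/3})$ | $\tilde O\big(B_T^{1/3}T^{\frac{4\nu+3d}{6\nu+3d}}\big)$ |
| Iwazaki and Takeno (2025) | $\tilde O(B_T^{1/3}T^{2/3})$ | $\tilde O\big(B_T^{\frac{\nu}{3\nu+d}}T^{\frac{2\nu+d}{3\nu+d}}\big)$ |
| This paper | $\Theta(B_T^{1/3}T^{2/3})$ | $\Theta(B_T^{1/3}T^{2/3})$ |

Our bounds hold in expectation. The algorithms aggregate exponentially many predictors and are not computationally efficient.

**Related Work.** Besbes et al. (2014) identified the $T^{2/3}$ rate for finitely many arms under a variation budget. Russac et al. (2019) studied discounting in linear bandits. Hu et al. (2026) obtained the $T^{2/3}$ rate for linear bandits with changing action sets, up to logarithms and with polynomial dependence on the dimension.

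For kernels, Zhou and Shroff (2021) analyzed restarting and sliding windows, and Deng et al. (2022) analyzed discounting. The closest results are those of Hong et al. (2023), who do not need the budget, and Iwazaki and Takeno (2025), who do. Both assume only a sup-norm budget. Under that weaker assumption, Iwazaki and Takeno show that their Matérn exponents are optimal. They also show that the SE regret is $\Omega(B_T^{1/3}T^{2/3}\log^{d/6}T)$ for $1\le B_T\le T^c$, $c<1$. Our bound therefore cannot follow from a sup-norm budget alone. Cai and Scarlett (2025) give Matérn lower bounds under the RKHS budget.

We borrow several tools:

- Elimination in layers with separate samples comes from Auer (2002) and Valko et al. (2013).
- Inverse-covariance estimates for kernels appear in Camilleri et al. (2021) and Hong et al. (2023).
- Our autoregressive prior is that of Bogunovic et al. (2016), run on an unknown clock.
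- Our aggregation rule combines defensive forecasting (Vovk et al., 2005) with the influence function of Catoni (2012).
- Testing a learner with randomly scheduled short runs follows Auer et al. (2019) and Wei and Luo (2021).

## 2 Problem Statement and Preliminaries

In round $t\le T$ the learner selects $x_t$ in a compact set $D\subset\mathbb R^d$ and observes $y_t=f_t(x_t)+\epsilon_t$. The dynamic regret is $R_T=\sum_t r_t$, where $r_t=\sup_xf_t(x)-f_t(x_t)$.

**Regularity Assumptions.** The kernel satisfies $k(x,x)\le1$. Its RKHS is $\mathcal H$, and $\varphi(x)=k(x,\cdot)$. We assume $\|f_t\|\le B$, and consider two kinds of environment.

- An *oblivious* environment fixes $f_1,\dots,f_T$ in advance. Its noise variables are independent, centered and $R$-sub-Gaussian.
- An *adaptive* environment chooses $f_t$ using everything that happened before round $t$. Its noise is centered and $R$-sub-Gaussian given the past and $x_t$.

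**Time-varying Budget.** We assume $\sum_{t<T}\|f_{t+1}-f_t\|\le B_T$, where $1\le B_T\le T$. The *variation* of a subsequence is the corresponding sum along that subsequence.

**Maximum Information Gain.** Let $\gamma_n=\sup_{x_1,\dots,x_n}\frac12\log\det\big(I+[k(x_i,x_j)]_{i,j}\big)$.

**Assumption 1.** There are $G,\kappa>0$ and $0<\alpha<1/3$ such that:

1. $\gamma_n\le Gn^\alpha$ for all $n$;
2. for each $r\in(0,1]$, the set $\varphi(D)$ is covered by $(2/r)^\kappa$ balls of radius $r$.

The second condition holds for every Hölder continuous kernel. Section 6 verifies the first for the standard kernels. Assumption 1 is in force throughout. The letter $C$ denotes constants depending only on $G,\kappa,\alpha,B,R$.

**Normalization.** For upper bounds we rescale rewards so that $B=R=1$. We also replace $D$ by a finite set $X$ whose features form a $1/T$-net of $\varphi(D)$, which costs at most $1$ in regret. After projecting onto the span of $\varphi(X)$, we may take $\mathcal H$ to be finite-dimensional. No constant depends on $|X|$.

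## 3 Banded Gaussian Process Regression

Our basic component is a *tracker* with horizon $h=8^J$. When offered a set $A\subseteq X$, it returns a prediction $\hat f$ on $A$ and a distribution $\mu$ on $A$, and it may raise a *flag*. If it is allowed to play, it draws $x\sim\mu$ and sees the reward. Otherwise its state does not change. Inside a tracker, $t\le h$ counts its own plays.

**Spectral bands.** For $0\le j\le J$ put
$$\lambda_j=8^{-j},\qquad m_j=2^{J-j}=(\lambda_jh)^{1/3},\qquad N_j=(j+1)^2\lambda_j^{-\alpha}.$$
Let $\chi_j$ be the continuous function that equals $1$ at $\lambda_j$, vanishes outside $(\lambda_j/8,8\lambda_j)$, and is linear on the two pieces in between. Then $0\le\sum_j\chi_j\le1$, and the sum equals $1$ on $[1/h,1]$.

With $\Sigma=\Sigma_\mu=\mathbb E_{x\sim\mu}\varphi(x)\varphi(x)^\top$, define
$$a_j(x)=\chi_j(\Sigma)^{1/2}\Sigma^{-1/2}\varphi(x),\qquad O_j=\chi_j(\Sigma)^{1/2}\Sigma^{1/2}.$$
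Both are continuous in $\mu$, because $\chi_j$ vanishes near zero. They satisfy
$$\mathbb E_\mu\, a_ja_j^\top=\chi_j(\Sigma)\preceq I,\qquad O_j^2\preceq\Sigma\preceq I,\qquad O_j^2\preceq8\lambda_jI.\tag{1}$$

We now fix a band, drop the index $j$, and add the index $t$. The band's target is
$$\psi_t(x)=\langle\varphi(x),\chi(\Sigma_t)f_t\rangle=\langle a_t(x),O_tf_t\rangle\in[-1,1].$$
Its observation is $z_t=a_t(x_t)y_t$. Given the past, $z_t$ has mean $O_tf_t$ and second moment at most $2I$.

**Regression.** A *model* is a sequence of linear maps $L_s$ from a Euclidean space into $\mathcal H$. It represents the prior $f_s=L_sw$ with $w\sim\mathcal N(0,I)$. Given a set $\mathcal C$ of rounds, put
$$\Gamma_t=I+\sum_{s\in\mathcal C,\,s<t}L_s^\top O_s^2L_s,\qquad P_t=L_t\Gamma_t^{-1}L_t^\top,\qquad \hat g_t=L_t\Gamma_t^{-1}\sum_{s\in\mathcal C,\,s<t}L_s^\top O_sz_s.\tag{2}$$
We use one family of models to predict and a different model to sample.

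**Clock models.** A *clock* is a nondecreasing map $\tau:[h]\to\{0,\dots,M\}$. With $\eta=\sqrt{1-1/m}$, its model is
$$u_0=w_0/\sqrt m,\qquad u_i=\eta u_{i-1}+w_i/m,\qquad L_sw=u_{\tau_s},\tag{3}$$
where $w=(w_0,\dots,w_M)\in\mathcal H^{M+1}$. Thus $L_sL_s^\top=I/m$. Write $P_t^\tau$ and $\hat g_t^\tau$ for (2) with $\mathcal C=[h]$.

For any probability measure on $\mathbb R$, the monotone functions into $[0,1]$ are covered by $e^{C/\varepsilon}$ balls of $L^2$-radius $\varepsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Take $\varepsilon=1/M$, move the centers into the class, rescale and round. This gives a set $\mathcal T_M$ of at most $e^{CM}$ clocks such that
$$\text{every nondecreasing }v:[h]\to[0,M]\text{ has some }\tau\in\mathcal T_M\text{ with }\textstyle\sum_t(v_t-\tau_t)^2\le Ch.\tag{4}$$
The band's *experts* are the pairs $(M,\tau)$ with $1\le M\le2mh$ and $\tau\in\mathcal T_M$. Such an expert has prior weight $2^{-M}/|\mathcal T_M|$. It predicts $\langle a_t(x),O_t\hat g_t^\tau\rangle$, clipped to $[-1,1]$.

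**The tree model.** Since $\alpha<1/3$, we can fix $p$ with
$$\tfrac12<2^{-\frac{1-\alpha}{1+\alpha}}<p<2^{-1/2}.\tag{5}$$
Put $H=h/m$ and $K=\log_2m$, so that $\lambda H=m^2$. For $0\le i\le K$, split $[h]$ into consecutive *level-$i$* intervals of length $2^iH$. These form a binary tree. The tree model is
$$L_sw=\sum_{Q\ni s}c_Qw_Q,\qquad c_Q=p^{-i}/m\ \text{ for }Q\text{ of level }i.$$

Keep the root, and keep every other interval independently with probability $p$. An interval is *alive* if it and all its ancestors are kept. Let $\mathcal C$ be the union of the alive level-$0$ intervals; this is Mandelbrot's fractal percolation. Let $P_t^{\mathcal C}$ be given by (2), and define
$$\bar P_t=\mathbb E_{\mathcal C}\big[P_t^{\mathcal C}\mid t\in\mathcal C\big].$$
This matrix depends on earlier sampling distributions, but not on sampled points or rewards.

**Lemma 1.** *For every nonempty $A\subseteq X$ and all positive semidefinite $\bar P_0,\dots,\bar P_J$, there is a distribution $\mu$ on $A$ such that, for all $x\in A$ and all $j$,*
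$$\|a_j(x)\|^2\le CN_j,\qquad a_j(x)^\top O_j\bar P_jO_ja_j(x)\le C(j+1)^2\operatorname{tr}(O_j\bar P_jO_j),$$
$$\Big\|\Big(I-\sum_j\chi_j(\Sigma)\Big)\varphi(x)\Big\|^2\le Ch^{\alpha-1}.$$

The tracker chooses such a $\mu$ by a fixed deterministic rule. It raises a flag if $\operatorname{tr}(O_j\bar P_jO_j)>C_0N_jm_j/h$ for some $j$, where $C_0$ is a large constant. In each band it combines the experts by the rule of Lemma 12, which it updates on unflagged plays only. Its prediction is the sum over the bands.

**Algorithm 1** (horizon $n$, a power of $8$). For $0\le l\le\log_8n$, let $\Delta_l=2^ln^{-1/3}$ and $\rho_l=2^{-6l/5}$. Let $h_l$ be the least power of $8$ that is at least $\rho_ln$. Layer $l$ runs a tracker with horizon $h_l$ and restarts it after every $h_l$ plays. In each round, set $A=X$ and visit the layers from the highest down:

1. Offer $A$ to layer $l$, and receive its prediction $\hat f$.
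2. If it raises a flag, or if a fresh coin with success probability $\rho_l$ succeeds, let it play and end the round.
3. Otherwise replace $A$ by $\{x\in A:\hat f(x)\ge\max_A\hat f-\Delta_l\}$.

Some layer always plays, since $\rho_0=1$.

The analysis has three steps. **(I)** We bound the tracker's uniform error. **(II)** We convert this error into regret. **(III)** We verify the information gain condition for specific kernels.

## 4 Estimation Error Bounds

Drift may arrive in bursts, and different clocks call for different sampling distributions. The next two lemmas show that sampling according to the tree model serves all clocks at once. The first uses the lower bound on $p$ in (5), and the second uses the upper bound.

**Lemma 2.** *In each band, for any sequence of sampling distributions, $\sum_t\operatorname{tr}(O_t\bar P_tO_t)\le Cm\lambda^{-\alpha}$.*

**Lemma 3.** *In each band, for every clock $\tau$ with values at most $M$, there are $\Lambda_t\ge1$ such that $P_t^\tau\preceq C\Lambda_t\bar P_t$ and $\sum_t\Lambda_t\le Ch(1+M/m)$.*

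Let $E_t=\max_{x\in A_t}|\hat f_t(x)-f_t(x)|$ be the tracker's error at its $t$-th play.

**Error bound under oblivious environments.**

**Theorem 4.** *Suppose the tracker plays on a deterministic sequence of at most $h$ pairs $(A_t,f_t)$ with variation $V$. Then its distributions and flags are deterministic, at most $h/4$ plays are flagged, and*
$$\mathbb E\sum_{t\text{ unflagged}}E_t^2\le Ch^{1/3}(1+V).$$

**Proof Sketch for Theorem 4.** Band $j$ has about $\lambda_j^{-\alpha}$ dimensions. By (1), drift enters it damped by $\sqrt{\lambda_j}$. With the right clock, its total squared error is about $\lambda_j^{-\alpha}(\lambda_jh)^{1/3}(1+V)$. Taking a maximum over actions costs a power of $j$ rather than a power of $\log h$. The sum over bands then converges because $\alpha<1/3$. The proof is in Appendix B.

**Error bound under adaptive environments.** For smoother kernels the experts can be fixed sequences of functions, and independence is no longer needed.

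**Theorem 5.** *If $\alpha\le1/7$, there is a tracker that never flags and satisfies $\mathbb E\sum_tE_t^2\le Ch^{1/3}(1+\mathbb EV)$. This holds under martingale noise, even if each pair $(A_t,f_t)$ and the decision to stop depend on the past.*

## 5 Dynamic Regret

We first bound the regret of Algorithm 1 together with its tail. The tail bound is what allows adaptation to $B_T$ at no logarithmic cost.

**Lemma 6.** *Run Algorithm 1 for at most $n$ rounds in an oblivious environment with variation $V$. For every $u\ge0$,*
$$\mathbb E\sum_t\big(r_t-un^{-1/3}\big)_+\le C\,n^{2/3}(1+V)(1+u)^{-1/5}.$$
*If $\alpha\le1/7$ and the trackers of Theorem 5 are used, the same holds in an adaptive environment, with $\mathbb EV$ in place of $V$.*

**Theorem 7 (main result).** *Let Assumption 1 hold and let $1\le B_T\le T$.*

*(a) Algorithm 1, restarted with a period chosen from $B_T$, satisfies in every oblivious environment*
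$$\mathbb ER_T\le C\,B_T^{1/3}T^{2/3}.$$

*(b) Algorithm 2 below does not use $B_T$, and satisfies in every oblivious environment*
$$\mathbb ER_T\le C\Big(B_T^{1/3}T^{2/3}+\sqrt{B_TT\log2T}\Big).$$

*(c) If $\alpha\le1/7$, the bound in (a) is attained in every adaptive environment, with $B_T$ known.*

**Algorithm 2** (unknown budget). Let $i_0=\lceil\log_8T\rceil$ and $U=4^{i_0}$. For $0\le i\le i_0$ put
$$n_i=8^{i_0-i},\qquad\theta_i=K_1\big(n_i^{2/3}+\sqrt{n_i\log2T}\big).$$
The constants $K_1$ and then $K_2$ are chosen sufficiently large. Run phases $q=0,1,\dots,i_0$, each with fresh randomness, as follows.

1. The *incumbent* is Algorithm 1 with horizon $n_q$, restarted after every $n_q$ of its plays. It always draws its next action in advance.
2. For each $i$ with $q<i\le i_0$, cut the remaining rounds into consecutive *depth-$i$ windows* of length $n_i$, truncated at $T$. Select each window independently with probability $s_i=\theta_i/(K_2U2^q)$.
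3. Each selected window has its own *challenger*, a copy of Algorithm 1 with horizon $n_i$. A round is *owned* by the deepest selected window containing it, if there is one.
4. In each round draw a uniform sign $\sigma_t$. If $\sigma_t=-1$, the incumbent plays. If $\sigma_t=+1$, the owner's challenger plays. If there is no owner, or the owner has been dismissed, play the incumbent's next action instead and discard the reward.
5. Until it is dismissed, a selected depth-$i$ window keeps the sum $Y=\sum\sigma_ty_t$ over the rounds it owns. If $Y<-\theta_i$, it is dismissed. If $Y>\theta_i$, it raises an *alarm*, which ends the phase.

**Proof Sketch for Theorem 7.** Parts (a) and (c) follow from Lemma 6 with $n\approx T/B_T$. For (b), once $8^q\ge B_T$, the tail bound makes the alarm probabilities summable over depths. In earlier phases, regret above the target concentrates in windows where a challenger would detect it. The proofs are in Appendix C.

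**Order analysis of regret bound.** The lower bound is the standard block argument of Besbes et al. (2014). We include it for completeness.

**Proposition 8.** *Suppose $\varphi$ is not constant on $D$ and the noise is $\mathcal N(0,R^2)$ with $R>0$. For every algorithm, some oblivious environment gives $\mathbb ER_T\ge cB_T^{1/3}T^{2/3}$, where $c>0$ depends only on $k,D,B,R$.*

**Corollary 9.** *On $D=[0,1]^d$, let $k$ be an SE kernel, a rational quadratic kernel, or a Matérn kernel with $\nu>d$. The minimax expected dynamic regret is $\Theta(B_T^{1/3}T^{2/3})$ for $1\le B_T\le T$. A single algorithm attains this order for all $1\le B_T\le T/\log^3T$. For the first two kernels, and for $\nu>3d$, the minimax order against adaptive environments with known budget is the same.*

This follows from Theorem 7, Proposition 8 and Lemma 11 below.

**Remark 1.** The constant $1/3$ in Assumption 1 cannot be increased. For Matérn kernels with $\nu<d$, Cai and Scarlett (2025, Theorem 3) prove the lower bound $\Omega\big(B_T^{\nu/(2\nu+d)}T^{(\nu+d)/(2\nu+d)}\big)$. For constant $B_T$ this exceeds $T^{2/3}$ polynomially. The information gain exponent $d/(2\nu+d)$ of these kernels decreases to $1/3$ as $\nu\uparrow d$.

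## 6 Upper Bounds on Maximum Information Gain

The proofs use the information gain only through the following standard consequences. A version of (a) appears in Zhang et al. (2026).

**Lemma 10.** *(a) For every distribution $\mu$ on $X$ and every $s\ge0$, $\log\det(I+s\Sigma_\mu)\le Cs^\alpha$.*

*(b) For every $\delta\in(0,1]$, all of $\varphi(X)$ lies within distance $\delta$ of a subspace of dimension at most $C\delta^{-2\alpha/(1-\alpha)}$.*

The next lemma verifies Assumption 1 without any condition on eigenfunctions. Sharper estimates for specific kernels are discussed by Vakili et al. (2021).

**Lemma 11.** *Let $k$ be a stationary kernel whose spectral measure has a finite moment of order $2s$, for some $s>d$. Then $\varphi$ is Lipschitz and $\gamma_n=O(n^{d/(2s+d)}\log 2n)$. In particular, Assumption 1 holds.*

The SE and rational quadratic kernels allow every $s$. The Matérn kernel allows every $s<\nu$.

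## 7 Conclusion

For smooth kernels, tracking a function that drifts in RKHS norm has the same order of regret as tracking two arms. We do not determine the exact order for Matérn kernels with $\nu\le d$, or for budgets that tend to zero. It also remains open whether $1/7$ can be raised to $1/3$ for adaptive environments, and whether the rate can be attained in polynomial time.

# Appendix

## A List of Notations

- Tracker horizon and band parameters: $h=8^J$, $\lambda=8^{-j}$, $m=2^K=(\lambda h)^{1/3}$, $H=h/m$, $N=(j+1)^2\lambda^{-\alpha}$.
- Band feature, operator, target and observation: $a_t(x)$, $O_t$, $\psi_t$, $z_t$.
- Clock covariance and averaged tree covariance: $P_t^\tau$, $\bar P_t$.
- Layer accuracy, sampling probability and horizon: $\Delta_l$, $\rho_l$, $h_l$.
- Window length, threshold and selection probability: $n_i$, $\theta_i$, $s_i$.

## B Proof of Estimation Error Bounds

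### B.1 Proof of Lemma 1

The left sides of the claimed inequalities are $2J+3$ nonnegative functions $F_e(x,\mu)$, each continuous in $\mu$. Give weight $(j+1)^{-2}$ to the two functions of band $j$, and weight $1$ to the last function. Normalize these weights to a probability vector $(\beta_e)$. The normalizing sum is less than $5$.

Map $\mu$ to the set of mixtures $\sum_e\beta_e\mu_e$ in which each $\mu_e$ is supported on $\arg\max_{x\in A}F_e(x,\mu)$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point. At the fixed point,
$$\max_{x\in A}F_e(x,\mu)\le\beta_e^{-1}\,\mathbb E_{x\sim\mu}F_e(x,\mu).$$

It remains to bound the three kinds of average. By Lemma 10(a), the first is
$$\operatorname{tr}\chi_j(\Sigma)\le\log_2\det(I+8\Sigma/\lambda_j)\le C\lambda_j^{-\alpha}.$$
By (1), the second is at most $\operatorname{tr}(O_j\bar P_jO_j)$. The third is at most the sum of the eigenvalues of $\Sigma$ below $1/h$. That sum is at most $h^{-1}\log_2\det(I+h\Sigma)\le Ch^{\alpha-1}$. ∎

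### B.2 Proof of Lemma 2

By (5), $\sum_{Q\ni t}c_Q^2\le2(2p)^{-2K}\le2$. Since $\operatorname{tr}\Sigma_t\le1$, it follows that $\operatorname{tr}(O_tP_t^{\mathcal C}O_t)\le2$. We use $x\le2\log(1+x)$ on $[0,2]$, telescope the determinants, and apply Fischer's inequality to the diagonal blocks indexed by $Q$:
$$\begin{aligned}\sum_{t\in\mathcal C}\operatorname{tr}(O_tP_t^{\mathcal C}O_t)&\le2\sum_{t\in\mathcal C}\log\det(I+O_tP_t^{\mathcal C}O_t)=2\log\det\Big(I+\sum_{t\in\mathcal C}L_t^\top O_t^2L_t\Big)\\&\le2\sum_Q\log\det\Big(I+c_Q^2\sum_{t\in Q\cap\mathcal C}O_t^2\Big)\le C\sum_Q\big(c_Q^2|Q\cap\mathcal C|\big)^\alpha.\end{aligned}$$
The last step uses $O_t^2\preceq\Sigma_t$ and Lemma 10(a).

There are $2^{K-i}$ intervals of level $i$, each alive with probability $p^{K-i}$. Given that $Q$ is alive, $c_Q^2|Q\cap\mathcal C|$ has mean $p^{-2i}m^{-2}(2p)^iH=(2/p)^i/\lambda$. Also $\Pr(t\in\mathcal C)=p^K$. By Jensen's inequality,
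$$\sum_t\operatorname{tr}(O_t\bar P_tO_t)\le Cp^{-K}\sum_{i=0}^K(2p)^{K-i}(2/p)^{i\alpha}\lambda^{-\alpha}=Cm\lambda^{-\alpha}\sum_{i=0}^K\big(2^{\alpha-1}p^{-1-\alpha}\big)^i.$$
The ratio of this series is less than $1$ by (5). ∎

### B.3 Proof of Lemma 3

Let $i(s,t)$ be the lowest level at which $s$ and $t$ share an interval. Put
$$\omega_{s,t}=(1+i(s,t))\,p^{i(s,t)},\qquad\Lambda_t=1+\sum_{s<h}\omega_{s,t}^2(\tau_{s+1}-\tau_s).$$
Since $2p^2<1$, we have $\sum_t\omega_{s,t}^2\le H\sum_i(1+i)^2(2p^2)^i\le CH$. Hence $\sum_t\Lambda_t\le h+CHM$, as claimed.

**A worst-case path.** Fix $t$ and $b\in\mathcal H$. In the clock model, choose $w$ with $w^\top\Gamma_tw=1$ and $\langle b,L_tw\rangle^2=b^\top P_t^\tau b$. Put $g_s=L_sw$. Then
$$\|w\|\le1,\qquad\|g_s\|\le m^{-1/2},\qquad\sum_{s<t}\|O_sg_s\|^2\le1.$$
Solving (3) and applying Young's convolution inequality gives $(\sum_i\|u_i\|^2)^{1/2}\le1+\frac1{m(1-\eta)}$. Now $u_i-u_{i-1}=w_i/m-(1-\eta)u_{i-1}$ and $1-\eta\le1/m$. Therefore
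$$\Big(\sum_i\|u_i-u_{i-1}\|^2\Big)^{1/2}\le3/m.\tag{6}$$

Let $d_s=\|g_{s+1}-g_s\|$ for $s<h$, and $d_h=0$. Define
$$v(Q)=\sum_{s\in Q}d_s,\qquad Z=\sum_{Q\text{ alive}}v(Q)/c_Q.$$
Condition on $t\in\mathcal C$ for the rest of the proof. The level-$i$ interval containing $s$ is then alive with probability $p^{(i(s,t)-i)_+}$. So
$$\mathbb EZ=m\sum_sd_s\sum_{i=0}^Kp^{\max\{i,\,i(s,t)\}}\le Cm\sum_sd_s\omega_{s,t}\le C\sqrt{\Lambda_t}.\tag{7}$$
The last step uses $d_s\le\sum_{\tau_s<i\le\tau_{s+1}}\|u_i-u_{i-1}\|$, the Cauchy–Schwarz inequality and (6).

**Representing the path in the tree model.** Let $g_Q=g_t$ if $t\in Q$, and $g_Q=g_{\min Q}$ otherwise. Define $\tilde w$ as follows:

- at the root, $\tilde w_Q=g_t/c_Q$;
- at any other alive interval, with parent $Q^+$, $\tilde w_Q=(g_Q-g_{Q^+})/c_Q$;
- elsewhere, $\tilde w_Q=0$.

The root has $c_Q\ge m^{-1/2}$. Moreover $\|g_Q-g_{Q^+}\|\le v(Q^+)$ and $c_Q\ge c_{Q^+}/2$, and each parent has two children. Hence $\|\tilde w\|\le1+4Z$.

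For $s\in\mathcal C$, the tree model maps $\tilde w$ to $g_Q$, where $Q$ is the level-$0$ interval containing $s$. Call this value $\tilde g_s$. In particular $\tilde g_t=g_t$. By (1) and $\lambda H=m^2$,
$$\Big(\sum_{s\in\mathcal C,\,s<t}\|O_s\tilde g_s\|^2\Big)^{1/2}\le1+\sqrt{8\lambda H}\sum_{Q\text{ alive, level }0}v(Q)\le1+3Z.$$
Thus $\tilde w$ has $\Gamma_t$-norm at most $2+7Z$ in the tree model. The Cauchy–Schwarz inequality gives
$$b^\top P_t^{\mathcal C}b\ge\langle b,g_t\rangle^2(2+7Z)^{-2}.$$
Taking expectations, Jensen's inequality and (7) yield $b^\top\bar P_tb\ge b^\top P_t^\tau b/(C\Lambda_t)$. ∎

### B.4 Aggregation in the maximum norm

In this subsection $\mathbb E_t$ denotes expectation given the past, and $\|\cdot\|_\infty$ is the maximum norm on $A_t$.

**Lemma 12.** *Consider finitely many experts $S$, with weights $\pi(S)>0$ summing to at most $1$. In each of at most $h$ rounds, the past determines a finite set $A_t$, a hidden target $\psi_t$, and predictions $\psi_t^S$, with values in $[-1,1]$. After predicting, the forecaster sees $Z_t$, where $\mathbb E_tZ_t(x)=\psi_t(x)$ and $\mathbb E_tZ_t(x)^2\le\Theta-4$ for all $x\in A_t$. There is a forecaster $\hat\psi_t$ such that, for every index $S$, even one depending on the whole run,*
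$$\mathbb E\sum_t\|\hat\psi_t-\psi_t\|_\infty^2\le6\,\mathbb E\sum_t\|\psi_t^S-\psi_t\|_\infty^2+160\,\Theta\,\mathbb E\log\frac1{\pi(S)}.$$

*Proof.* Start with $W_1=\pi$. Let $\hat\psi_t$ minimize $\sum_SW_t(S)\|\psi_t^S-\cdot\|_\infty^2$ over $\mathbb R^{A_t}$. By clipping, we may take it to have values in $[-1,1]$.

Put $d=\|\psi_t^S-\hat\psi_t\|_\infty$ and $e=\|\psi_t^S-\psi_t\|_\infty$, suppressing the indices $S,t$. First-order optimality provides subgradients $q^S$ of $\frac12\|\cdot\|_\infty^2$ with
$$\|q^S\|_1=d,\qquad\langle q^S,\psi_t^S-\hat\psi_t\rangle=d^2,\qquad\sum_SW_t(S)q^S=0.$$
Update $W_{t+1}(S)=W_t(S)F$, where
$$u=\frac{\langle q^S,Z_t-\hat\psi_t\rangle}{10\Theta},\qquad v=\frac{d^2}{200\Theta}\le\frac1{200},\qquad F=1+u+\frac{u^2}2-v.$$
Since $\mathbb E_t(Z_t(x)-\hat\psi_t(x))^2\le\Theta$, we have $\mathbb E_tu^2/2\le v$. Therefore $\sum_SW_t(S)$ is a supermartingale.

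Next, $F\ge(1+u+u^2/2)(1-2v)>0$ and $(1+u+u^2/2)(1-u+u^2/2)\ge1$. These give $\mathbb E_tF^{-1}\le\exp(5v-\mathbb E_tu)$. So the weights
$$W'(S)=\pi(S)\prod_tF^{-1}\exp(\mathbb E_tu-5v)$$
also have expected sum at most $1$.

For any random $S$, the final weights thus satisfy $\mathbb E\sqrt{W(S)W'(S)}\le1$. By Jensen's inequality,
$$\mathbb E\sum_t(\mathbb E_tu-5v)\le2\,\mathbb E\log(1/\pi(S)).$$
Finally, $10\Theta(\mathbb E_tu-5v)\ge\frac34d^2-de\ge d^2/4-e^2/2$, and $\|\hat\psi_t-\psi_t\|_\infty^2\le2d^2+2e^2$. Combining these proves the lemma. ∎

The tracker uses $Z_t(x)=\langle a_t(x),z_t\rangle$. By Lemma 1 it may take $\Theta=CN$.

### B.5 Proof of Theorem 4

The distributions and flags depend only on the offered sets and on earlier distributions, so they are deterministic. By Lemma 2, band $j$ causes at most $Ch/(C_0(j+1)^2)$ flags. The total is at most $h/4$ when $C_0$ is large. Now fix a band.

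**The right clock.** Let $V_t$ be the variation up to play $t$, extended as a constant after the last play. Interpolating the $f_t$ linearly by arc length gives a $1$-Lipschitz curve $F$ in the unit ball, with $F(V_t)=f_t$ and $F$ constant after $V$. Put $F_i=F(i/m)$ and $M=\lfloor mV\rfloor+1$. Apply (4) to $v_t=mV_t$. The resulting clock $\tau$ satisfies
$$\log\frac1{\pi(M,\tau)}\le CM,\qquad\lambda\sum_t\|f_t-F_{\tau_t}\|^2\le\frac{C\lambda h}{m^2}=Cm.\tag{8}$$
In (3), take $w_0^*=\sqrt mF_0$ and $w_i^*=m(F_i-\eta F_{i-1})$. Then $u_i=F_i$ and $\|w^*\|^2\le m+4M$.

Write $O_t\hat g_t^\tau-O_tf_t=\zeta_t-e_t$, where $e_t$ is deterministic and $\zeta_t$ is centered.

**Bias.** We use the usual telescoping argument for online ridge regression (see Zhdanov and Kalnishkan, 2013). Let
$$\Phi_t(w)=\|w\|^2+\sum_{s<t}\|O_s(f_s-L_sw)\|^2,$$
with minimizer $\bar w_t$. Then $e_t=O_t(f_t-L_t\bar w_t)$. Since $\|O_tL_t\|\le1$, for every $\delta$ we have
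$$\Phi_{t+1}(\bar w_t+\delta)\ge\min\Phi_t+\|\delta\|^2+\|e_t-O_tL_t\delta\|^2\ge\min\Phi_t+\tfrac12\|e_t\|^2.$$
Sum over $t$ and evaluate the last $\Phi$ at $w^*$. By (1) and (8), $\sum_t\|e_t\|^2\le Cm(1+V)$. Lemma 1 then gives
$$\sum_t\max_{x\in A_t}\langle a_t(x),e_t\rangle^2\le CNm(1+V).\tag{9}$$

**Noise.** Fix $t$. For a vector $a$, put $b=\Gamma_t^{-1}L_t^\top O_ta$ and $\phi_s(x)=\langle O_sL_sb,a_s(x)\rangle$. Then
$$\langle a,\zeta_t\rangle=\sum_{s<t}\big(\phi_s(x_s)y_s-\mathbb E[\phi_s(x_s)y_s]\big),$$
and the terms are independent. Let $\varsigma^2=a^\top O_tP_t^\tau O_ta=b^\top\Gamma_tb$. By (1),
$$\sum_{s<t}\mathbb E\phi_s(x_s)^2\le\varsigma^2,\qquad|\phi_s(x)|=|\langle L_sb,\chi(\Sigma_s)\varphi(x)\rangle|\le\|b\|\le\varsigma.$$
The first bound, applied to an orthonormal basis, gives $\mathbb E\|\zeta_t\|^2\le2\operatorname{tr}(O_tP_t^\tau O_t)$.

For a function $\omega=\omega(x_s)$ with $|\omega|\le1$, sub-Gaussianity gives
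$$\mathbb Ee^{\omega y_s}\le\mathbb Ee^{\omega f_s(x_s)+\omega^2/2}\le1+\mathbb E[\omega y_s]+3\,\mathbb E\omega^2.$$
Here we used $e^u\le1+u+u^2$ for $|u|\le3/2$. Taking $\omega=\pm\phi_s/\varsigma$ yields
$$\Pr\big(|\langle a,\zeta_t\rangle|>u\varsigma\big)\le2e^{3-u}.\tag{10}$$

We have $\|a_t(x)-a_t(x')\|\le\sqrt{8/\lambda}\,\|\varphi(x)-\varphi(x')\|$. By Assumption 1, the set $a_t(A_t)$ therefore contains a $1$-net of size $e^{C(j+1)}$. Apply (10) and a union bound on this net, and bound the remaining error by $\|\zeta_t\|$:
$$\mathbb E\max_{x\in A_t}\langle a_t(x),\zeta_t\rangle^2\le C(j+1)^2\max_{x\in A_t}a_t(x)^\top O_tP_t^\tau O_ta_t(x)+C\operatorname{tr}(O_tP_t^\tau O_t).$$
On an unflagged play, Lemmas 1 and 3 bound the right side by $C(j+1)^4\Lambda_tNm/h$. Hence
$$\mathbb E\sum_{t\text{ unflagged}}\max_{x\in A_t}\langle a_t(x),\zeta_t\rangle^2\le C(j+1)^4Nm(1+V).\tag{11}$$

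**Summing the bands.** Clipping does not increase an expert's error. By (8), (9), (11) and Lemma 12, the expected total squared error of band $j$ on unflagged plays is at most
$$C(j+1)^4N_jm_j(1+V)=C(j+1)^6\,2^{-j(1-3\alpha)}\,h^{1/3}(1+V).$$
The square roots of these bounds are summable in $j$. By the last inequality of Lemma 1, the part of $f_t$ outside all bands has total squared size at most $Ch^\alpha\le Ch^{1/3}$. Minkowski's inequality completes the proof. ∎

### B.6 Proof of Theorem 5

We may take $\alpha=1/7$. Choose distributions by Lemma 1 with every $\bar P_j=0$, and never flag. We construct new experts for each band. By (1), the seminorm $|g|=\sup_\mu\|O(\mu)g\|$ satisfies
$$|g|\le\min\Big\{\sqrt{8\lambda}\,\|g\|,\ \max_{x\in X}|g(x)|\Big\}.$$

Let $0<b\le r$, and take the subspace of Lemma 10(b) with $\delta=\sqrt\lambda\,b/r$. If $\|g\|\le r$, the component of $g$ orthogonal to this subspace has seminorm at most $\sqrt\lambda\,b$. Take a Euclidean $b$-net for the other component. This covers the ball of radius $r$, to $|\cdot|$-accuracy $4\sqrt\lambda\,b$, by a set of log-cardinality at most
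$$C\lambda^{-1/6}(r/b)^{1/3}\log(3r/b).\tag{12}$$

Given any path, define $M$, $\tau$ and $F_0,\dots,F_M$ as in B.5. Round $F_0$ using $(r,b)=(1,1/m)$. For $i\ge1$, let $2^l$ be the largest power of two dividing $i$. Round $F_i-F_{i-2^l}$ using $(r,b)=(2^l/m,2^{-l}/m)$.

Each $F_i$ is the sum of $F_0$ and at most one such increment for each $l$. The rounded values therefore define $\tilde F_i$ with $|F_i-\tilde F_i|\le12\sqrt\lambda/m$. At most $M2^{-l}$ indices have a given $l$. By (12), the number of possible pairs $(\tau,\tilde F)$ for a given $M$ has logarithm at most
$$CM+C\lambda^{-1/6}\Big(m^{1/3}\log3m+M\sum_l(l+1)2^{-l/3}\Big)\le C\lambda^{-1/6}(m+M).$$

Use these pairs as experts, sharing weight $2^{-M}$ equally among those with a given $M$. An expert predicts the clipped value of $\langle a_t(x),O_t\tilde F_{\tau_t}\rangle$.

By (8), the expert matching the realized path has $\sum_t|f_t-\tilde F_{\tau_t}|^2\le Cm$. Its total squared error is thus at most $CNm$, whichever distributions were used. Lemma 12 allows this expert to be random. It bounds the band's expected total squared error by
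$$CN\lambda^{-1/6}m(1+\mathbb EV)=C(j+1)^2\,8^{-j/42}\,h^{1/3}(1+\mathbb EV).$$
Sum the bands as in B.5. ∎

## C Proof of Regret Bounds

### C.1 Proof of Lemma 6

Let $T_l$ be the number of plays of layer $l$. At most $(T_l/h_l+1)h_l/4$ of them are flagged, and in expectation at most $\rho_ln$ are unflagged. Since $h_l\le8\rho_ln$, we get $\mathbb ET_l\le4\rho_ln$. The layer therefore starts at most $5$ trackers in expectation. Their variations sum to at most $V$.

In the oblivious case, give each layer its own independent copy of the noise sequence. This does not change the law of the process. Condition on all randomness of the higher layers, and on the coins of layer $l$. The offered sets, distributions, flags and playing times of layer $l$ are then deterministic, so Theorem 4 applies to each of its trackers. In the adaptive case, apply Theorem 5 conditionally at the start of each tracker.

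Let $E_{l,t}$ be the error of layer $l$ on the set offered to it in round $t$. Its coin in that round is independent of $E_{l,t}$ and of the flag. Therefore
$$\mathbb E\sum_{t\text{ offered, unflagged}}E_{l,t}^2=\rho_l^{-1}\,\mathbb E\sum_{t\text{ played, unflagged}}E_{l,t}^2\le C\rho_l^{-2/3}n^{1/3}(1+\mathbb EV).$$

Charge each round to the highest layer $l$ that either plays or has $E_{l,t}>\Delta_l/2$. The expected number of rounds charged to $l$ is at most
$$4\rho_ln+C\Delta_l^{-2}\rho_l^{-2/3}n^{1/3}(1+\mathbb EV)\le Cn\,2^{-6l/5}(1+\mathbb EV).$$

In a round charged to $l$, every higher layer keeps a maximizer of $f_t$. Every action passed down by layer $l+1$ then has gap at most $2\Delta_{l+1}$. Hence $r_t\le4\Delta_l$. This also holds for the top layer, where $\Delta_l=1$. Consequently
$$\mathbb E\sum_t(r_t-un^{-1/3})_+\le Cn^{2/3}(1+\mathbb EV)\sum_{l\ge0:\ 2^{l+2}>u}2^{-l/5},$$
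and the last sum is at most $C(1+u)^{-1/5}$. ∎

### C.2 Proof of Theorem 7(a) and (c)

Let $n$ be the largest power of $8$ not exceeding $T/B_T$, and restart Algorithm 1 every $n$ rounds. There are at most $9B_T$ blocks, and their variations sum to at most $B_T$. Lemma 6 with $u=0$ gives $\mathbb ER_T\le Cn^{2/3}B_T\le CB_T^{1/3}T^{2/3}$. ∎

### C.3 Proof of Theorem 7(b)

Let $i^*\le i_0$ be the least integer with $8^{i^*}\ge B_T$. Since $n_i^{2/3}=U4^{-i}$,
$$\theta_{i+1}\le\theta_i/2,\qquad\sum_i\theta_i\le CK_1U,\qquad\sum_i8^i\theta_i^2\le CK_1^2U^2.\tag{13}$$
Take $K_1\ge4$, and take $K_2$ large enough that $\sum_is_i\le1/2$.

Fix a phase $q$ and condition on the history before it. For the analysis, continue the phase until $T$, treating an alarm as a dismissal. Let $t_e$ be the time of the first alarm, or $T$ if there is none. The real phase agrees with this continuation through $t_e$.

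We use the following notation.

- $\theta_W$ and $s_W$ are the threshold and selection probability of a window $W$.
- $W^\circ$ is the set of rounds of $W$ that lie in no deeper selected window.
- $\mathcal R(S)$ is the incumbent's regret on the rounds of $S$ with $\sigma_t=-1$.
- $\mathcal R_e$ is this regret through time $t_e$.
- $\Psi$ is the sum of $\theta_W$ over the selected windows. By (13), $\mathbb E\Psi\le CU$.

**Step 1: noise.** Until its dismissal, the statistic of a selected window is
$$Y=(\text{incumbent's regret})-(\text{challenger's regret})+\sum_t\sigma_t\big(\max_Xf_t+\epsilon_t\big),\tag{14}$$
where all terms run over the rounds of $W^\circ$ so far. Given the selections, the summands of the last term are independent, centered and $\sqrt2$-sub-Gaussian.

Let $\mathcal G$ be the event that, for every window $W$, all partial sums of this term over $W^\circ$ have absolute value at most $\theta_W/4$. There are at most $2T^2$ partial sums and at most $2T^2$ windows. For large $K_1$, a union bound gives $\Pr(\mathcal G^c)\le1/(8T^2)$.

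**Step 2: reduction to the incumbent.** On $\mathcal G$, (14) and the dismissal rule apply to every selected window. They show that its challenger's regret exceeds the incumbent's, on the rounds it owns, by at most $\frac54\theta_W+2\le2\theta_W$.

The incumbent's next action and the event $\{t\le t_e\}$ are determined before $\sigma_t$ is drawn. So the plays with discarded rewards cost at most $\mathbb E\mathcal R_e$ in expectation. The expected regret of the phase is therefore at most
$$3\,\mathbb E\mathcal R_e+CU.\tag{15}$$

**Step 3: phases $q\ge i^*$.** Given the signs, the incumbent faces an oblivious sequence and makes at most $8^q$ runs. Since $B_T\le8^q$, Lemma 6 gives $\mathbb E\mathcal R_e\le CU2^q$. For $i>q$ it also gives
$$\mathbb E\sum_{t:\,\sigma_t=-1}\big(r_t-n_i^{-1/3}\big)_+\le CU2^q\,2^{-(i-q)/5}.\tag{16}$$

On $\mathcal G$, a depth-$i$ window can raise an alarm only if it is selected and $\mathcal R(W)\ge\frac34\theta_i$. These two events are independent. Since $n_i^{2/3}\le\theta_i/4$,
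$$\theta_i\,\mathbf 1\{\mathcal R(W)\ge\tfrac34\theta_i\}\le2\sum_{t\in W:\,\sigma_t=-1}\big(r_t-n_i^{-1/3}\big)_+.$$
Sum over windows and use (16). The probability of an alarm is at most $\frac18+C/K_2$, which is at most $\frac14$ for large $K_2$.

Phase $q$ is thus reached with probability at most $4^{-(q-i^*)}$. By (15), these phases cost at most $CU2^{i^*}$ in total.

**Step 4: detection in phases $q<i^*$.** Call a window *calm* if the variation inside it is at most $1$. Let $\mathcal E_W$ be the event that both of the following hold:

- $\mathcal R(W^\circ)>2\theta_W$;
- no window other than $W$ and its ancestors raises an alarm before the last round of $W$.

Fix a calm $W$. Condition on the signs, on the incumbent's run, and on the selections and runs of all windows other than $W$ and its ancestors. These determine $W^\circ$ and $\mathcal E_W$. They do not involve the selection of $W$ or its ancestors, the randomness of $W$'s challenger, or the noise on the rounds of $W^\circ$ with $\sigma_t=+1$.

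With conditional probability at least $s_W/2$, the window $W$ is selected and no ancestor is. Independently, consider its challenger run without dismissal. By Lemma 6 and Markov's inequality, for large $K_1$ its regret is at most $\theta_W/4$ with probability at least $1/2$.

Suppose these events occur together with $\mathcal E_W$ and $\mathcal G$. By (14), the statistic stays at or above $-\theta_W/2$, and it exceeds $\theta_W$ by the end of $W$. So $W$ raises the first alarm of the phase. At most one window does so, which gives
$$\sum_{W\text{ calm}}\Big(\frac{s_W}4\Pr(\mathcal E_W)-\Pr(\mathcal G^c)\Big)\le1,\qquad\text{and hence}\qquad\mathbb E\sum_{W\text{ calm}}\theta_W\mathbf 1_{\mathcal E_W}\le8K_2U2^q.\tag{17}$$

**Step 5: regret in phases $q<i^*$.** Consider only windows of depth at least $i^*$. Call $W$ *marked* if $\mathcal R(W^\circ\cap[1,t_e])>2\theta_W$. Windows of depth $i_0$ have length one and are never marked.

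Start with the collection of all depth-$i^*$ windows and all deeper selected windows. Their sets $W^\circ$ partition the rounds. Repeatedly replace a marked window by its unselected children. This preserves the partition, and it ends with unmarked windows only. Let $T^{(q)}$ and $V^{(q)}$ be the length and variation of the real phase. Since a window has at most eight children,
$$\mathcal R_e\le2\theta_{i^*}\big(T^{(q)}/n_{i^*}+1\big)+2\Psi+16\sum_{W\text{ marked}}\theta_W.$$

A marked window is of one of three kinds:

- It contains $t_e$. There is at most one such window at each depth.
- It ends before $t_e$ and is not calm. There are at most $V^{(q)}$ such windows at each depth.
- It ends before $t_e$ and is calm. Then $\mathcal E_W$ holds.

By (13) and (17),
$$\mathbb E\mathcal R_e\le C\theta_{i^*}\,\mathbb E\big[T^{(q)}/n_{i^*}+V^{(q)}+1\big]+CU2^q.$$
The phase lengths sum to at most $T$, and their variations sum to at most $B_T$. Each of $T/n_{i^*}$, $B_T$ and $i^*$ is at most $8^{i^*}$. Summing (15) over $q<i^*$ and adding Step 3 gives
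$$\mathbb ER_T\le C\big(8^{i^*}\theta_{i^*}+U2^{i^*}\big)\le C\Big(B_T^{1/3}T^{2/3}+\sqrt{B_TT\log2T}\Big).\qquad∎$$

### C.4 Proof of Proposition 8

Since $\varphi$ is not constant, there is $g\in\mathcal H$ with $\|g\|=1$ and $\omega=\sup_Dg-\inf_Dg>0$. Let $n=\lceil(T/B_T)^{2/3}\rceil$ and $\delta=\min\{1,B,R\}/(2\sqrt n)$. On each block of $n$ rounds, let $f_t=\pm\delta g$ with an independent uniform sign. The variation is at most $2\delta T/n\le B_T$.

Given the earlier blocks, the two laws of a block have Kullback–Leibler divergence at most $2n\delta^2/R^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The regrets of any action under the two signs are nonnegative and sum to $\delta\omega$. The expected regret in each round is therefore at least $\delta\omega/4$. Since $n\le2(T/B_T)^{2/3}$, some choice of signs gives the claimed bound. ∎

## D Proof of Information Gain Bounds

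### D.1 Proof of Lemma 10

Let $S_0=I$ and $S_i=S_{i-1}+\varphi(x_i)\varphi(x_i)^\top$, where $x_i$ maximizes $\|\varphi(x)\|_{S_{i-1}^{-1}}$ over $X$. Then
$$\max_{x\in X}\|\varphi(x)\|_{S_n^{-1}}^2\le\frac1n\sum_{i\le n}\|\varphi(x_i)\|_{S_{i-1}^{-1}}^2\le\frac2n\log\det S_n\le\frac{4\gamma_n}n.$$

(a) For $s\le1$, the log-determinant is at most $s\le s^\alpha$. For $s>1$, take $n=\lceil s\rceil$. Then
$$\log\det(I+s\Sigma_\mu)\le\log\det S_n+s\operatorname{tr}(S_n^{-1}\Sigma_\mu)\le6\gamma_n\le Cs^\alpha.$$

(b) The eigenvectors of $S_n$ with eigenvalue above $2$ span a subspace of dimension at most $3\gamma_n$. Every $\varphi(x)$ has squared distance at most $8\gamma_n/n$ from it. Take $n=\lceil(8G/\delta^2)^{1/(1-\alpha)}\rceil$. ∎

### D.2 Proof of Lemma 11

Represent $\varphi(x)$ as the function $\omega\mapsto e^{\mathrm i\langle\omega,x\rangle}$ in $L^2$ of the spectral measure. This map is Lipschitz because the measure has a finite second moment.

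The Taylor polynomial of $e^{\mathrm iu}$ of degree $\lceil s\rceil-1$ has error at most $2|u|^s$. Cover $D$ by $O(\delta^{-d})$ cubes of side $\delta$, and expand about the center of each cube. By the moment condition, all features lie within $O(\delta^s)$ of one subspace of dimension $O(\delta^{-d})$.

Projecting onto this subspace splits any $n\times n$ kernel matrix into two positive semidefinite parts. The first has rank $O(\delta^{-d})$ and trace at most $n$. The second has trace $O(n\delta^{2s})$. Hence
$$\gamma_n=O\big(\delta^{-d}\log(1+n)+n\delta^{2s}\big).$$
Taking $\delta=n^{-1/(2s+d)}$ gives the claim, and $d/(2s+d)<1/3$ because $s>d$. ∎
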